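# An Exact Penalty Function for Nondegenerate Nonlinear Semidefinite Programming with a Positive Definite Hessian under the Ordinary Second-Order Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han (2014) constructed a differentiable exact penalty function for nonlinear semidefinite programming. For large penalty parameters, its generalized Hessian is positive definite at a nondegenerate KKT point that satisfies the *strong* second-order sufficient condition. We replace the strong condition by the ordinary one. For data of class $C^k$, $k\ge4$, we give a modified penalty function that uses the first two derivatives of the data. On a compact set without degenerate feasible points, and for large parameters, its stationary points and local minimizers near the feasible set are exactly the KKT points and local solutions. At a nondegenerate KKT point and for large parameters, it is locally $C^{k-2}$ with a positive definite Hessian if and only if the ordinary second-order sufficient condition holds. Strict complementarity is not assumed. For Han's own function, with $C^3$ data, we show that the strong condition is necessary, and we determine the exact threshold of the penalty parameter.

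**Key words:** *nonlinear semidefinite programming, exact penalty function, constraint nondegeneracy, second-order sufficient condition.*

**Mathematics Subject Classification:** *90C22, 90C26, 90C30*

## 1 Introduction

Let $\mathbb X$ be a Euclidean space, $\mathbb S^n$ the space of real symmetric matrices of order $n$, and $\mathbb S^n_+$ its positive semidefinite cone. We study the problem

$$\min_{x\in\mathbb X}\{f(x):\ h(x)=0,\ g(x)\in\mathbb S^n_+\},\tag{1.1}$$

where $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S^n$ are at least of class $C^3$.

Differentiable exact penalty functions are obtained by inserting a multiplier estimate into an augmented Lagrangian. The idea is due to Fletcher [12]. It was developed for inequality constraints in [15, 8], and for second-order cone constraints by Fukuda, Silva and Fukushima [14]. Han [16] constructed such a function $\Phi_c$ for (1.1). The main result of that paper, [16, Theorem 4.4], concerns a nondegenerate KKT point $x^*$ satisfying the strong second-order sufficient condition (SSOSC) of Sun [18]. It states that every element of the Clarke Jacobian $\partial\nabla\Phi_c(x^*)$ is positive definite when $c$ is large.

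Later, Fukuda and Lourenço [13] constructed exact augmented Lagrangians in the primal-dual space. Dolgopolik [9] proved exactness of related $C^1$ functions under nondegeneracy and the ordinary second-order sufficient condition (SOSC). Yamakawa [20] proposed a $C^2$ penalty function for computing second-order stationary points. For Fletcher's function in nonlinear programming, with bounds kept explicit and under strict complementarity, Estrin et al. [10] found the exact threshold of the parameter. Wang et al. [19] showed that the generalized Hessian of the usual augmented Lagrangian is positive definite for large parameters exactly when the SSOSC holds. To our knowledge, no earlier exact penalty function for (1.1) is known to have a positive definite Hessian under nondegeneracy and the SOSC alone.

We construct such a function $\Psi_c$ for data of class $C^k$, $4\le k\le\infty$. Our results are the following.

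- On a compact set without degenerate feasible points, and for large $c$, the nearly feasible stationary points and local minimizers of $\Psi_c$ are exactly the KKT points and local solutions of (1.1) (Theorem 3.3). No second-order condition is needed for this.
- At a nondegenerate KKT point, $\Psi_c$ is locally $C^{k-2}$ with a positive definite Hessian for all large $c$ if and only if the SOSC holds (Theorem 4.3). This is the main result.
- At a nondegenerate KKT point, and for $C^3$ data, all elements of $\partial\nabla\Phi_c(x^*)$ are positive definite if and only if the SSOSC holds and $c$ exceeds an explicit number $c^*$ (Theorem 4.5). So the penalty function does have to be changed.

The construction borrows the idea of discarding small eigenvalues and taking a Newton or Gauss–Newton step for the resulting smooth system. This idea appears in the active-set methods of Daryina, Izmailov and Solodov [7], and for semidefinite constraints in Feng, Ding and Li [11] and Bao et al. [2]. Those papers, and also [1], already obtain fast local convergence without the SSOSC by solving KKT equations. Our contribution is to build the step into one function to be minimized, without creating stationary points and without turning saddle points into minimizers.

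This has a cost. The value $\Psi_c(x)$ uses second derivatives of the data at $x$. We also need one more derivative than the second-order analysis of $\Phi_c$. (That analysis is stated in [16] for $C^2$ data, but it differentiates the multiplier estimate twice.) The neighborhood on which we obtain strong convexity shrinks as $c$ grows, and we make no claim of numerical efficiency.

Throughout, matrices carry the Frobenius norm, $\Pi$ is the projection onto $\mathbb S^n_+$, $\mathcal J$ denotes a Jacobian, and $t_+=\max\{t,0\}$. A map is $C^{1,1}$ if its derivative is locally Lipschitz. For a scalar function $\varphi$, the matrix $\varphi(X)$ is defined spectrally. We use the following standard facts (see [3] for the first two).

- If $\varphi$ is Lipschitz, then $X\mapsto\varphi(X)$ is Lipschitz with the same constant.
- If $\varphi\in C^1$, then $\nabla\operatorname{tr}\varphi(X)=\varphi'(X)$. In an eigenbasis of $X$, the derivative of $\varphi(X)$ is entrywise multiplication by the divided differences of $\varphi$.
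- If $\varphi\in C^\infty$, so is $X\mapsto\varphi(X)$. On $\|X\|\le b$, its $j$th derivative is bounded by a constant times $(1+b)\|\varphi\|_{C^{j+2}[-b-1,b+1]}$. This follows by cutting off $\varphi$ and writing $\varphi(X)=\int\hat\varphi(t)e^{itX}dt$.

Section 2 gives two estimates for the multiplier function. Section 3 constructs $\Psi_c$ and proves its exactness. Section 4 contains the second-order results and the linear case, and Section 5 concludes.

## 2 Estimation of Multipliers

Let $\mathbb Y=\mathbb R^m\times\mathbb S^n$, and identify $\mathbb S^n$ with $\{0\}\times\mathbb S^n\subset\mathbb Y$. Put

$$K=\{0\}\times\mathbb S^n_+,\qquad G=(-h,g),\qquad B(x)=\mathcal JG(x),\qquad\delta(x)=\operatorname{dist}(G(x),K).$$

The feasible set is $\mathcal F=\{x:\delta(x)=0\}$. For $\lambda=(\mu,Y)\in\mathbb Y$ and $X\in\mathbb S^n$, define

$$L(x,\lambda)=f(x)-\langle\lambda,G(x)\rangle,\qquad\mathcal L_X\lambda=XY+YX.$$

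The operator $\mathcal L_X$ is self-adjoint on $\mathbb Y$. A point $x\in\mathcal F$ is a *KKT point* if some $\lambda=(\mu,Y)$ satisfies $\nabla_xL(x,\lambda)=0$, $Y\succeq0$ and $\mathcal L_{g(x)}Y=0$.

**Definition 2.1** ([4]). A point $x\in\mathcal F$ is *nondegenerate* if $B(x)\mathbb X+\operatorname{lin}\mathcal T_{\mathbb S^n_+}(g(x))=\mathbb Y$, where $\operatorname{lin}\mathcal T$ is the lineality space of the tangent cone. We write $\Omega$ for the set of points that are either infeasible, or feasible and nondegenerate.

Nondegeneracy implies Robinson's constraint qualification. Hence local solutions in $\Omega$ are KKT points. Moreover, by [4, Theorem 2.87], near each point of $\mathcal F\cap\Omega$ there is a constant $C$ with

$$\operatorname{dist}(x,\mathcal F)\le C\delta(x).\tag{2.1}$$

Let $a(x)=\frac12(\|h(x)\|^2+\|\varphi(g(x))\|^2)$, where $\varphi(t)=0$ for $t\ge0$. For $t<0$ we take either $\varphi(t)=t$, as in [16], or the smooth choice $\varphi(t)=te^{1/t}$. Our results on $\Phi_c$ alone hold for both choices, while $\Psi_c$ is built from the smooth one. In both cases $a\le\delta^2/2$, and $a$ vanishes exactly on $\mathcal F$.

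Fix $\zeta_1,\zeta_2>0$. Following [16], set

$$\mathcal N(x)=B(x)B(x)^*+\zeta_1^2\mathcal L_{g(x)}^2+\zeta_2^2a(x)\mathcal I,\qquad\lambda(x)=(\mu(x),Y(x))=\mathcal N(x)^{-1}B(x)\nabla f(x).\tag{2.2}$$

At a feasible point, $\operatorname{lin}\mathcal T_{\mathbb S^n_+}(g(x))$ is the range of $\mathcal L_{g(x)}$. Thus $\Omega=\{x:\mathcal N(x)\succ0\}$, and this set is open. The map $\lambda(\cdot)$ is $C^{1,1}$ on $\Omega$. At a KKT point in $\Omega$, every multiplier solves $\mathcal N\lambda=B\nabla f$ and so equals $\lambda(x)$. Such a point is *strictly complementary* if $g(x)+Y(x)\succ0$.

We often omit the argument $x$, and write $\nabla_xL$ for $\nabla_xL(x,\lambda(x))$. For $c>0$ put

$$A=Y-cg,\qquad S=c^{-1}\Pi(-A),\qquad y_c=S-G,\qquad\hat\lambda=\lambda+cy_c=(\mu+ch,\Pi(A)).$$

Note that $\mathcal L_S\hat\lambda=0$. The penalty function of [16] and its gradient are

$$\Phi_c=f+\langle\mu,h\rangle+\frac c2\|h\|^2+\frac{\|\Pi(A)\|^2-\|Y\|^2}{2c}=f+\langle\lambda,y_c\rangle+\frac c2\|y_c\|^2,\tag{2.3}$$

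$$\nabla\Phi_c=\nabla f-B^*\hat\lambda+(\mathcal J\lambda)^*y_c=\nabla_xL+(\mathcal J\lambda-cB)^*y_c.\tag{2.4}$$

The matrix $S$ is the projection of $G-\lambda/c$ onto $K$, so it minimizes $\langle\lambda,S-G\rangle+\frac c2\|S-G\|^2$ over $K$. Therefore

$$\Phi_c\le f\ \text{ on }\mathcal F\cap\Omega,\qquad\delta\le\|y_c\|\le\delta+\|\lambda\|/c.\tag{2.5}$$

A point of $\Omega$ is a KKT point if and only if $\nabla_xL=0$ and $y_c=0$. At such a point $\nabla\Phi_c=0$ and $\Phi_c=f$.

For $x\in\Omega$ and $y\in\mathbb Y$, define

$$w=\mathcal N^{-1}y,\qquad d=B^*w,\qquad E=\zeta_1^2\mathcal L_gw\in\mathbb S^n.\tag{2.6}$$

Then (2.2) gives

$$y=Bd+\mathcal L_gE+\zeta_2^2aw,\qquad\langle\nabla f,d\rangle=\langle\lambda,y\rangle.\tag{2.7}$$

Part (a) below is a quantitative form of [16, Proposition 3.3]. Part (b) is analogous to the basic inequality for the forward-backward envelope [17].

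**Proposition 2.2.** *Let $D\subset\Omega$ be compact. There are $\delta_0,c_0,C>0$ such that the following hold for all $c\ge c_0$ and all $x\in D$ with $\delta(x)\le\delta_0$.*

(a) $\|\nabla_xL\|+c\|y_c\|\le C\|\nabla\Phi_c\|$.

(b) *There is $z\in\mathcal F$ with $\|z-x\|\le C\|y_c\|$ and $\Phi_c(x)\ge f(z)+\frac c4\|y_c\|^2$.*

*Proof.* In this proof, the constants in $O(\cdot)$ are independent of $x\in D$ and $c\ge1$. Apply (2.6) to $y=y_c(x)$. By (2.5), $\|y\|$ is as small as we wish when $\delta_0$ and $1/c_0$ are small. The quantities $w,d,E$ and $S-g$ are $O(\|y\|)$, and $a=O(\|y\|^2)$. So (2.7) gives

$$Bd=y-\mathcal L_SE+O(\|y\|^2).$$

(a) Using (2.4), (2.7) and $\mathcal L_S\hat\lambda=0$, we get

$$\langle\nabla\Phi_c,d\rangle=\langle\lambda-\hat\lambda,y\rangle+O\big((1+\|\hat\lambda\|)\|y\|^2\big)=-c\|y\|^2+O\big((1+c\|y\|)\|y\|^2\big).$$

For suitable $\delta_0$ and $c_0$, this is at most $-\frac c2\|y\|^2$. Hence $c\|y\|=O(\|\nabla\Phi_c\|)$, and (2.4) then bounds $\nabla_xL$.

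(b) Taylor expansion gives

$$G(x+d)=S-SE-ES+O(\|y\|^2)=(I-E)S(I-E)+O(\|y\|^2).$$

The matrix $(I-E)S(I-E)$ is positive semidefinite, so $\delta(x+d)=O(\|y\|^2)$.

By compactness, (2.1) holds with one constant on a neighborhood of $\mathcal F\cap D$. For small $\delta_0$ and $1/c_0$, this neighborhood contains $x+d$. Hence there is $z\in\mathcal F$ with $z=x+d+O(\|y\|^2)$. By (2.7) and (2.3),

$$f(z)=f(x)+\langle\lambda,y\rangle+O(\|y\|^2)=\Phi_c(x)-\frac c2\|y\|^2+O(\|y\|^2).$$

Increasing $c_0$ if necessary gives (b). □

## 3 Exact Penalty Function

Whenever $\Psi_c$ is involved, the data are of class $C^k$ with $4\le k\le\infty$, and $\varphi$ is the smooth choice. Then $\lambda(\cdot)$ is $C^{k-1}$.

Fix an even $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and is nonincreasing on $[0,\infty)$. Fix also a convex $C^\infty$ function $\psi$ with $\psi(t)=0$ for $t\le\frac12$ and $\psi(t)=t-1$ for $t\ge\frac32$. Convexity gives

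$$0\le\psi'\le1,\qquad0\le\psi(t)\le(t-\tfrac12)_+,\qquad\tfrac12\psi'(t)\le t\psi'(t)-\psi(t)\le1.\tag{3.1}$$

Let $c\ge1$ and $0<\varepsilon\le1$. The number $\varepsilon$ will shortly be fixed as a power of $c$. The construction has three steps.

*Step 1: removing small eigenvalues.* For $\eta>0$ put

$$s_\eta(t)=t\,\theta(t/\eta),\qquad T(A,\eta)=\frac1{2c}\|\Pi(s_\eta(A))\|^2,$$

and put $T(A,0)=0$. The function $t_+^2(1-\theta(t)^2)$ is $C^\infty$. So by (2.3), $\Phi_c(x)-T(A(x),\eta)$ is $C^{k-1}$ in $(x,\eta)$ for $\eta>0$. Define

$$\rho=\big\|\big(\nabla_xL,\ h,\ \mathcal L_gY,\ \varphi(g),\ \varphi(Y)\big)\big\|,\qquad\widehat\Phi=\Phi_c-T(A,\varepsilon\rho),\qquad\ell=\Phi_c-T(A,1/c).$$

The zeros of $\rho$ are exactly the KKT points in $\Omega$, and $\ell$ is $C^{k-1}$.

*Step 2: a smooth local model.* Let $s=s_{1/c}$ and $\pi(t)=t_+(1-\theta(ct))$, so that $t_+=\pi(t)+s(t)_+$. Define the $C^{k-1}$ map

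$$R=\big(\nabla_xL,\ h,\ Y-\pi(A),\ s(A)\big),\qquad J=\mathcal JR.$$

Where $J$ is injective, let $J^\dagger=(J^*J)^{-1}J^*$ and put

$$e=J^\dagger R,\qquad r=R-Je,\qquad v=\ell-\tfrac12\langle\nabla\ell,e\rangle,\qquad\omega=\frac{\|e\|^2}{2c}+\frac{\|r\|^2}{\varepsilon^2},\qquad\Delta=\widehat\Phi-v.$$

Thus $x-e$ estimates a zero of $R$, and $v$ estimates the objective value there. We have $\omega=0$ exactly when $R=0$.

*Step 3: joining the two functions.* Define

$$\chi=\theta\big(\|R\|^2/\varepsilon^4\big)\cdot\theta\big(\operatorname{tr}\theta(cJ^*J)\big)\cdot\big[1-\theta\big(\operatorname{tr}\theta(cA)\big)\big],$$

$$\Psi_c=\widehat\Phi-\chi\,\omega\,\psi(\Delta/\omega).\tag{3.2}$$

The last term is taken to be zero where $\chi=0$ or $R=0$. On the support of $\chi$ in $\Omega$ we have

$$\|R\|\le\varepsilon^2,\qquad J^*J\succeq(2c)^{-1}\mathcal I,\tag{3.3}$$

so $\Psi_c$ is well defined on $\Omega$. Where $\chi=1$, it is a smoothed minimum of $\widehat\Phi$ and $v+\omega$. Evaluating it requires only linear solves and spectral decompositions.

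**Convention.** Given a compact set $D\subset\Omega$, fix a compact neighborhood $D'\subset\Omega$ of $D$. In this section, $O(u)$ denotes a quantity of norm at most $Cc^ju$. Here $j$ is an absolute constant, and $C$ is independent of $x\in D'$, $c$ and $\varepsilon$. The following are $O(1)$ in this sense:

- $R$, $\ell$ and their derivatives up to order three;
- the gradients of the last two factors of $\chi$;
- $J^\dagger$ and its derivative on $\operatorname{supp}\chi$, by (3.3).

Only finitely many estimates occur below, and their exponents do not depend on $\varepsilon$. Hence there is an absolute constant $p$ such that, for $\varepsilon\le c^{-p}$, every factor written $O(\varepsilon)$ is $o(1/c)$ as $c\to\infty$. **We fix $\varepsilon=c^{-p}$.** The choice $\varepsilon=\exp(-c)$ works equally well and does not require knowing $p$.

We record the basic estimates. The complementary pair $(S,\hat\lambda)$ differs from $(G,\lambda)$ by $(y_c,cy_c)$. Also, the matrix part of $cy_c$ is $\pi(A)-Y+\Pi(s(A))$. Hence

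$$\rho=O(\|\nabla_xL\|+\|y_c\|),\qquad\|\nabla_xL\|+\|y_c\|=O(\|R\|).\tag{3.4}$$

In particular, zeros of $R$ are KKT points.

Next, $2cT(A,\eta)=\eta^2\operatorname{tr}b(A/\eta)$ with $b(t)=t_+^2\theta(t)^2$. The partial gradients of this expression are $\eta\,b'(A/\eta)$ and $\eta\operatorname{tr}b_1(A/\eta)$, where $b_1(t)=2b(t)-tb'(t)$. Both $b'$ and $b_1$ are Lipschitz with compact support. So $\nabla T$ is Lipschitz in $(A,\eta)$ and is $O(\eta)$. Therefore

$$0\le\Phi_c-\widehat\Phi=O(\varepsilon^2\rho^2),\qquad\nabla\Phi_c-\nabla\widehat\Phi=O(\varepsilon\rho).\tag{3.5}$$

Finally, let $\Gamma(R)=\|\Pi(R_4)\|^2/(2c)$, where $R_4$ is the last component of $R$. The function $\Gamma$ is $C^{1,1}$ and positively homogeneous of degree two. By (2.4) and (3.4),

$$\Phi_c=\ell+\Gamma(R),\qquad\nabla\ell=O(\|R\|).\tag{3.6}$$

It follows that, on $\operatorname{supp}\chi$,

$$\Delta=\tfrac12\langle\nabla\ell,e\rangle+\Gamma(R)+O(\varepsilon^2\|R\|^2)=O(\|R\|^2).\tag{3.7}$$

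**Lemma 3.1.** *The functions $\widehat\Phi$ and $\Psi_c$ are $C^{1,1}$ on $\Omega$, and $\Psi_c\le\widehat\Phi\le\Phi_c$. Moreover, $\Psi_c$ is $C^{k-2}$ near every point of $\Omega$ that is not a KKT point.*

*Proof.* The inequalities are immediate. Away from KKT points we have $\rho>0$ and $R\ne0$, which gives the last assertion.

For the first assertion, keep $c$ fixed and work on a small ball. Let $\varrho\ge0$ be Lipschitz. Suppose that $u=O(\varrho^2)$, and that on $\{\varrho>0\}$ the gradient $\nabla u$ is $O(\varrho)$ and has uniformly bounded local Lipschitz constants. Then $u$ is $C^{1,1}$. Indeed, $\nabla u=0$ on $\{\varrho=0\}$. To compare the gradients at two points, integrate along the segment if it misses $\{\varrho=0\}$, and otherwise use $\nabla u=O(\varrho)$.

This applies to $u=T(A,\varepsilon\rho)$ with $\varrho=\rho$, because $\nabla T=O(\rho)$, $\nabla\rho=O(1)$ and $\nabla^2\rho=O(1/\rho)$.

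It also applies to $u=\omega\psi(\Delta/\omega)$ with $\varrho=\|R\|$, near a zero of $R$ at which $J$ is injective. There $\omega$ is comparable to $\|R\|^2$, and $\Delta=O(\|R\|^2)$. Both functions are $C^{1,1}$ with gradients $O(\|R\|)$. The map $(\Delta,\omega)\mapsto\omega\psi(\Delta/\omega)$ has a bounded gradient and a Hessian of size $O(1/\omega)$. The chain rule gives the required bounds. □

The next lemma shows that the transition between $\widehat\Phi$ and $v+\omega$ neither creates nor removes stationary points.

**Lemma 3.2.** *Let $D\subset\Omega$ be compact and $c$ sufficiently large. If $x\in D\cap\operatorname{supp}\chi$ satisfies $R\ne0$ and $\Delta\ge\omega/2$, then*

$$\langle\nabla\widehat\Phi(x),e(x)\rangle>0\qquad\text{and}\qquad\langle\nabla\Psi_c(x),e(x)\rangle>0.$$

*Proof.* By (3.7) and $R=Je+r$,

$$\varepsilon^{-2}\|r\|^2\le\omega\le2\Delta=O(\|r\|^2+\|e\|^2).$$

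For large $c$, the term in $\|r\|^2$ on the right can be absorbed on the left. Together with (3.3), this gives

$$r=O(\varepsilon\|e\|),\qquad R=O(\|e\|),\qquad e=O(\varepsilon^2).\tag{3.8}$$

In particular $e\neq0$. Let a dot denote the derivative at $x$ in the direction $e(x)$, and let $\approx$ denote equality up to $O(\varepsilon\|e\|^2)$.

We have $\dot R=Je=R-r$. Differentiating $e=J^\dagger R$ and $r=(\mathcal I-JJ^\dagger)R$ gives

$$\dot e=e+O(\|e\|^2),\qquad\dot r=O(\|e\|^2).$$

By (3.8), $\varepsilon^{-2}\langle r,\dot r\rangle=O(\varepsilon^{-1}\|e\|^3)\approx0$. Hence

$$\dot\omega\approx\|e\|^2/c.\tag{3.9}$$

For large $c$, the segment from $x$ to $x-e$ lies in $D'$, and $R(x-e)=r+O(\|e\|^2)$. Applying (3.6) at $x-e$, we obtain

$$\nabla\ell(x)-\nabla^2\ell(x)e=\nabla\ell(x-e)+O(\|e\|^2)=O(\varepsilon\|e\|).$$

Consequently

$$\dot v=\tfrac12\langle\nabla\ell-\nabla^2\ell\,e,\,e\rangle+\tfrac12\langle\nabla\ell,\,e-\dot e\rangle\approx0.\tag{3.10}$$

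Euler's identity gives $\langle\nabla\Gamma(R),R\rangle=2\Gamma(R)$. Using (3.4)–(3.8), we find

$$\langle\nabla\widehat\Phi,e\rangle\approx\langle\nabla\ell,e\rangle+\langle\nabla\Gamma(R),R-r\rangle\approx2\Delta\ge\omega\ge\frac{\|e\|^2}{2c}.\tag{3.11}$$

This proves the first inequality.

Since $r\perp Je$, the derivative of $\|R\|^2$ is $2\|Je\|^2\ge0$. So the first factor of $\chi$ has a nonpositive derivative, and $\dot\chi\le O(\|e\|)$. With $t=\Delta/\omega$, we also have $0\le\omega\psi(t)\le\Delta=O(\|e\|^2)$. Differentiating (3.2) gives

$$\langle\nabla\Psi_c,e\rangle=(1-\chi\psi')\langle\nabla\widehat\Phi,e\rangle+\chi\psi'\dot v+\chi(t\psi'-\psi)\dot\omega-\dot\chi\,\omega\psi,$$

where $\psi$ and $\psi'$ are evaluated at $t$. By (3.1) and (3.8)–(3.11), the right-hand side is at least

$$(1-\chi\psi')\frac{\|e\|^2}{2c}+\chi\psi'\frac{\|e\|^2}{2c}-O(\varepsilon\|e\|^2)=\Big(\frac1{2c}-O(\varepsilon)\Big)\|e\|^2>0.\qquad\square$$

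**Theorem 3.3.** *Let $D\subset\Omega$ be compact. There is $\delta_0>0$ such that, for all sufficiently large $c$, statements (a)–(c) hold for $P=\Psi_c$ and for $P=\Phi_c$, and (d) holds.*

(a) *Let $x\in D$ and $\delta(x)\le\delta_0$. Then $\nabla P(x)=0$ if and only if $x$ is a KKT point, and in that case $P(x)=f(x)$. Moreover, $x$ is a local minimizer of $P$ if and only if it is a local solution of (1.1).*

(b) *If $\nabla(\delta^2)\ne0$ at every infeasible point of $D$, then (a) holds for all $x\in D$.*

(c) *If the set $\mathcal G$ of minimizers of $f$ over $\mathcal F\cap D$ is nonempty and lies in $\operatorname{int}D$, then $\mathcal G$ is the set of minimizers of $P$ over $D$.*

(d) *Near each strictly complementary KKT point in $D$, we have $\Psi_c=\Phi_c$, and this function is $C^{k-1}$.*

*Proof.* Take $\delta_0$ from Proposition 2.2 applied to $D'$.

(a) We first treat stationary points. For $\Phi_c$, use Proposition 2.2(a). That proposition and (3.4) also give

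$$\rho=O(\|\nabla\Phi_c\|)\quad\text{on }D'\cap\{\delta\le\delta_0\}.\tag{3.12}$$

By (3.5), $\|\nabla\widehat\Phi-\nabla\Phi_c\|\le\frac12\|\nabla\Phi_c\|$ on this set. So the stationary points of $\widehat\Phi$ there are the KKT points, and $\widehat\Phi=f$ at them.

Each $x\in D$ falls into one of three cases.

1. Either $x\notin\operatorname{supp}\chi$, or $R\ne0$ and $\Delta<\omega/2$. Then $\Psi_c=\widehat\Phi$ near $x$.
2. Lemma 3.2 applies. Then $x$ is stationary for neither function.
3. We have $x\in\operatorname{supp}\chi$ and $R(x)=0$. Then $x$ is a KKT point, and $\Psi_c-\widehat\Phi=O(\|R\|^2)$ vanishes at $x$ together with its gradient.

Hence $\Psi_c$ and $\widehat\Phi$ have the same stationary points in $D$, with the same values. This proves the first assertion. Since $P\le f$ on $\mathcal F\cap\Omega$, it also shows that a local minimizer of $P$ as in (a) is a local solution.

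Conversely, let $x\in D$ be a local solution, so that $y_c(x)=0$. As $x'\to x$, the feasible point associated with $x'$ in Proposition 2.2(b) tends to $x$. Thus $\Phi_c\ge f(x)$ near $x$, which settles the case $P=\Phi_c$.

Let $L_c=O(1)$ be a positive Lipschitz constant of $\nabla\Phi_c$ near $x$. For $x'$ close to $x$,

$$f(x)\le\Phi_c\big(x'-L_c^{-1}\nabla\Phi_c(x')\big)\le\Phi_c(x')-\frac{\|\nabla\Phi_c(x')\|^2}{2L_c}.$$

With (3.5) and (3.12), this gives $\Phi_c-\widehat\Phi\le O(\varepsilon^2)(\Phi_c-f(x))$ near $x$. Hence

$$\widehat\Phi(x')-f(x)\ge\tfrac12\big(\Phi_c(x')-f(x)\big)\ge0\quad\text{for }x'\text{ near }x.\tag{3.13}$$

This settles case 1, and case 2 cannot occur.

In case 3, we have $\ell(x)=f(x)$ and $\nabla\ell(x)=0$ by (3.6). Since $J(x)$ is injective,

$$e(x')=x'-x+O(\|x'-x\|^2),\qquad r(x')=O(\|x'-x\|^2).$$

For fixed $c$, Taylor expansion therefore gives

$$v(x')=f(x)+o(\|x'-x\|^2),\qquad\omega(x')=\frac{\|x'-x\|^2}{2c}+o(\|x'-x\|^2).\tag{3.14}$$

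By (3.1), $\Psi_c\ge\widehat\Phi-(\Delta-\omega/2)_+=\min\{\widehat\Phi,\,v+\omega/2\}$. By (3.13) and (3.14), this is at least $f(x)$ near $x$.

(b) By (2.4) and (3.5), both $c^{-1}\nabla\Phi_c$ and $c^{-1}\nabla\widehat\Phi$ converge uniformly on $D$ to $\frac12\nabla(\delta^2)$. For large $c$, neither vanishes on the compact set $D\cap\{\delta\ge\delta_0\}$. The same holds for $\nabla\Psi_c$, by the three cases above.

(c) Let $f^*$ be the value of $f$ on $\mathcal G$, and let $x_c$ be any minimizer of $P$ over $D$. By (a), $P=f^*$ on $\mathcal G$, so $P(x_c)\le f^*$. By (2.3), (2.5), (3.3), (3.5) and (3.7),

$$P\ge f+\frac c4\delta^2-\frac{\|\lambda\|^2}c-O(\varepsilon^2)\quad\text{on }D.$$

So every cluster point of $x_c$, as $c\to\infty$, lies in $\mathcal G$. For large $c$, every such minimizer is therefore an interior point of $D$ with $\delta(x_c)\le\delta_0$. By (a), it is feasible and $f(x_c)=P(x_c)\le f^*$. Thus $x_c\in\mathcal G$ and $\min_DP=f^*$.

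(d) At such a point $x$, the matrix $A$ is nonsingular and $\rho=0$. So $\widehat\Phi=\Phi_c$ near $x$, and this function is $C^{k-1}$ there. Case 2 is excluded because $x$ is stationary. If $R(x)=0$, then $A\,\theta(cA)=0$, so $\theta(cA)=0$ and the last factor of $\chi$ vanishes near $x$. This excludes case 3, and case 1 applies. □

## 4 Second-order Property of $\Psi_c$

Let $x^*\in\Omega$ be a KKT point with multiplier $\lambda^*=(\mu^*,Y^*)$. In this section

$$H=\nabla^2_{xx}L(x^*,\lambda^*),\qquad B=B(x^*),\qquad\Lambda=\mathcal J\lambda(x^*).$$

We write matrices in a common eigenbasis of $g(x^*)$ and $Y^*$. Let $\sigma_i$ ($i\in\alpha$) be the positive eigenvalues of $g(x^*)$, let $\tau_j$ ($j\in\gamma$) be those of $Y^*$, and let $\beta$ contain the remaining indices. Strict complementarity means $\beta=\emptyset$. Put

$$\mathcal S_0=\{U\in\mathbb S^n:U_{\beta\gamma}=0,\ U_{\gamma\gamma}=0\},\qquad\mathcal S_1=\{U\in\mathcal S_0:U_{\beta\beta}=0\},$$

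$$\Upsilon(U)=2\sum_{i\in\alpha,\,j\in\gamma}\frac{\tau_j}{\sigma_i}U_{ij}^2,\qquad q(\xi)=\langle H\xi,\xi\rangle+\Upsilon(B\xi)\quad\text{for }B\xi\in\mathcal S_0.$$

By our identification, the condition $B\xi\in\mathcal S_0$ includes $\mathcal Jh(x^*)\xi=0$.

**Definition 4.1** ([4, 18]). The *SOSC* holds at $x^*$ if $q(\xi)>0$ for all $\xi\ne0$ with $B\xi\in\mathcal S_0$ and $(B\xi)_{\beta\beta}\succeq0$. The *SSOSC* holds if $q(\xi)>0$ for all $\xi\ne0$ with $B\xi\in\mathcal S_0$.

We use the following known fact ([4, Section 5.3]; see also [18]). At a nondegenerate KKT point, the SOSC holds if and only if there is $\kappa>0$ such that

$$f(z)\ge f(x^*)+\kappa\|z-x^*\|^2\quad\text{for all }z\in\mathcal F\text{ near }x^*.\tag{4.1}$$

The next lemma is a primal counterpart of the injectivity results in [2, 11].

**Lemma 4.2.** *Suppose that the SOSC holds at $x^*$. There is $\kappa_0>0$ such that, for all sufficiently large $c$, we have $R(x^*)=0$ and $\|J(x^*)\xi\|\ge\kappa_0\|\xi\|$ for all $\xi\in\mathbb X$.*

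*Proof.* The eigenvalues of $A(x^*)$ are $-c\sigma_i$, $0$ and $\tau_j$. Take $c$ so large that the nonzero ones exceed $1/c$ in modulus. Then $s(A)=0$ and $\pi(A)=Y^*$, so $R(x^*)=0$.

Let $g'$ and $Y'$ be the matrix parts of $B\xi$ and $\Lambda\xi$. The first two components of $J(x^*)\xi$ are $H\xi-B^*\Lambda\xi$ and $\mathcal Jh(x^*)\xi$. By the divided-difference formula, the fourth has the single nonzero block $Y'_{\beta\beta}-cg'_{\beta\beta}$. The third has the blocks

$$Y'_{\alpha\alpha},\quad Y'_{\alpha\beta},\quad Y'_{\beta\beta},\quad cg'_{\beta\gamma},\quad cg'_{\gamma\gamma},\quad\Big(\frac{c\,(\sigma_iY'_{ij}+\tau_jg'_{ij})}{c\sigma_i+\tau_j}\Big)_{i\in\alpha,\,j\in\gamma}.$$

For $c\ge1$ we have $c/(c\sigma_i+\tau_j)\ge1/(\sigma_i+\tau_j)$. So $\|J(x^*)\xi\|$ is at least a positive constant, independent of $c$, times the norm of

$$\Big(H\xi-B^*\Lambda\xi,\ \ \mathcal Jh(x^*)\xi,\ \ Y'_{\alpha\cup\beta,\,\alpha\cup\beta},\ \ g'_{\beta\cup\gamma,\,\beta\cup\gamma},\ \ (\sigma_iY'_{ij}+\tau_jg'_{ij})_{i\in\alpha,\,j\in\gamma}\Big).$$

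This linear function of $\xi$ does not involve $c$, so it suffices to show that it is injective. If it vanishes, then $B\xi\in\mathcal S_1$ and

$$\langle H\xi,\xi\rangle=\langle\Lambda\xi,B\xi\rangle=2\sum_{i\in\alpha,\,j\in\gamma}Y'_{ij}g'_{ij}=-\Upsilon(B\xi).$$

Thus $q(\xi)=0$, and the SOSC gives $\xi=0$. □

We can now prove the main result.

**Theorem 4.3.** *Let $f,h,g$ be of class $C^k$, $4\le k\le\infty$, and let $x^*$ be a nondegenerate KKT point of (1.1). The following are equivalent.*

(a) *The SOSC holds at $x^*$.*

(b) *For all sufficiently large $c$, the function $\Psi_c$ is $C^{k-2}$ near $x^*$ and $\nabla^2\Psi_c(x^*)$ is positive definite.*

(c) *There are arbitrarily large $c$ for which every element of $\partial\nabla\Psi_c(x^*)$ is positive definite.*

*If these conditions hold and strict complementarity fails, then $\nabla^2\Psi_c(x^*)=c^{-1}\mathcal I$ for all sufficiently large $c$.*

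*Proof.* Let $D\subset\Omega$ be a closed ball centered at $x^*$.

(a)⇒(b). Let $c$ be large. For $x$ near $x^*$, let $z$ be the point given by Proposition 2.2(b). If $c\ge4\kappa C^2$, then (4.1) gives

$$\Phi_c(x)-f(x^*)\ge\kappa\|z-x^*\|^2+\frac c{4C^2}\|x-z\|^2\ge\frac\kappa2\|x-x^*\|^2.\tag{4.2}$$

If $\beta=\emptyset$, then (b) follows from (4.2) and Theorem 3.3(d).

Suppose that $\beta\ne\emptyset$. By Lemma 4.2, $R(x^*)=0$ and $cJ(x^*)^*J(x^*)\succ\mathcal I$ for large $c$. So the first two factors of $\chi$ equal $1$ near $x^*$. Since $A(x^*)$ has a zero eigenvalue, $\operatorname{tr}\theta(cA)\ge1$ near $x^*$. Hence $\chi=1$ near $x^*$.

By (3.13), (3.14) and (4.2), as $x\to x^*$,

$$\Delta(x)\ge\Big(\frac\kappa4+o(1)\Big)\|x-x^*\|^2,\qquad\omega(x)=\Big(\frac1{2c}+o(1)\Big)\|x-x^*\|^2.$$

For $c>4/\kappa$, it follows that $\Delta\ge2\omega$ near $x^*$. Then (3.2) becomes

$$\Psi_c=\widehat\Phi-(\Delta-\omega)=v+\omega$$

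on a neighborhood of $x^*$. This function is $C^{k-2}$, and by (3.14) its Hessian at $x^*$ is $c^{-1}\mathcal I$.

(b)⇒(c) is immediate.

(c)⇒(a). Choose $c$ as in (c), and large enough for Theorem 3.3. Then $\nabla\Psi_c(x^*)=0$ and $\Psi_c(x^*)=f(x^*)$. The Clarke Jacobian is compact-valued and upper semicontinuous, so $\Psi_c$ is strongly convex near $x^*$. Hence $\Psi_c$ grows quadratically at $x^*$. Since $f\ge\Psi_c$ on $\mathcal F\cap\Omega$, (4.1) holds, and so does the SOSC. □

The last argument applies to any $C^{1,1}$ penalty function that lies below $f$ on the feasible set, and that is stationary and equal to $f$ at $x^*$. Within this class, which contains $\Phi_c$, the SOSC cannot be weakened.

**Corollary 4.4.** *Let the data be $C^k$, $k\ge4$.*

(a) *Let $x^*$ be a nondegenerate KKT point satisfying the SOSC. For large $c$, the classical Newton method for minimizing $\Psi_c$ converges locally superlinearly to $x^*$, and quadratically if $k\ge5$.*

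(b) *Let $D\subset\Omega$ be compact, and suppose that every KKT point in $D$ satisfies the SOSC or strict complementarity. For large $c$, the function $\Psi_c$ is $C^{k-2}$ on a neighborhood of $D$.*

*Proof.* Part (a) follows from Theorem 4.3 and the classical convergence theorem.

For (b), the KKT points in $D$ that are not strictly complementary form a compact set. Each of them is an isolated KKT point. Indeed, for large $c$ it is an isolated stationary point of $\Psi_c$, and all nearby KKT points are stationary. So this set is finite. Apply Theorem 4.3 at its points, Theorem 3.3(d) at the other KKT points, and Lemma 3.1 elsewhere. □

We now determine exactly when the conclusion of [16, Theorem 4.4] holds for $\Phi_c$ itself. For $y\in\mathbb Y$, let $w,d,E$ be given by (2.6) at $x^*$, and define

$$Q(y)=\langle Hd,d\rangle-\langle\mathcal L_{Y^*}(y+Bd),E\rangle,\qquad c^*=\max_{\|y\|=1}Q(y).$$

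The number $c^*$ stays bounded as $x^*$ ranges over the KKT points in a compact subset of $\Omega$, however close the SSOSC is to failing.

**Theorem 4.5.** *Let the data be $C^3$, let $x^*$ be a nondegenerate KKT point, and let $c>0$. Every element of $\partial\nabla\Phi_c(x^*)$ is positive definite if and only if the SSOSC holds at $x^*$ and $c>c^*$.*

*Proof.* Write $X=g(x^*)$ and $M=\Lambda-cB$.

*Step 1: two extreme operators.* By (2.4), $\nabla\Phi_c$ differs from

$$F(x)=(H-B^*\Lambda)(x-x^*)+M^*y_c(x)$$

by a map whose Lipschitz constant tends to zero on shrinking balls about $x^*$. Hence $\partial\nabla\Phi_c(x^*)=\partial F(x^*)$.

For $\nu\in\{0,1\}$, let $W_\nu$ act on $\mathbb Y$ as the identity on $\mathbb R^m$, and on $\mathbb S^n$ as entrywise multiplication by

$$0\ \text{ on }\alpha\alpha,\alpha\beta;\qquad1\ \text{ on }\beta\gamma,\gamma\gamma;\qquad\frac{\tau_j}{c\sigma_i+\tau_j}\ \text{ on }\alpha\gamma;\qquad\nu\ \text{ on }\beta\beta.$$

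Every element of $\partial\Pi(A(x^*))$ acts in this way outside the $\beta\beta$ block. On that block it acts as a self-adjoint operator between $0$ and the identity ([18]; [16, Proposition 4.3]). Put

$$V_\nu=H+c^{-1}(M^*W_\nu M-\Lambda^*\Lambda).$$

The chain rule [6, Section 2.6] gives

$$V_0\preceq V\preceq V_1\quad\text{for all }V\in\partial\nabla\Phi_c(x^*).\tag{4.3}$$

Minimizing entry by entry shows that

$$c^{-1}\langle W_\nu u,u\rangle=\min_{U\in\mathcal S_\nu}\{c^{-1}\|u+cU\|^2+\Upsilon(U)\}.$$

Taking $u=M\xi$ and writing $y=U-B\xi$, we obtain

$$\langle V_\nu\xi,\xi\rangle=\min_{U\in\mathcal S_\nu}\Theta(\xi,U),\qquad\Theta(\xi,U)=\langle H\xi,\xi\rangle+2\langle\Lambda\xi,y\rangle+c\|y\|^2+\Upsilon(U).$$

Since $\Theta(0,U)>0$ for $U\ne0$, we have $V_\nu\succ0$ if and only if $\Theta$ is positive definite on $\mathbb X\times\mathcal S_\nu$.

*Step 2: splitting $\Theta$.* By (2.2), $B(x)\nabla_xL=\zeta_1^2\mathcal L_g^2\lambda+\zeta_2^2a\lambda$. Differentiate this at $x^*$, where $\mathcal L_X\lambda^*$, $a$ and $\nabla a$ vanish. The result is

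$$\mathcal N\Lambda\xi=BH\xi-\zeta_1^2\mathcal L_X\mathcal L_{Y^*}B\xi.$$

Pairing with $w=\mathcal N^{-1}y$ gives, for all $\xi$ and $y$,

$$\langle\Lambda\xi,y\rangle=\langle H\xi,d\rangle-\langle\mathcal L_{Y^*}B\xi,E\rangle.\tag{4.4}$$

Let $y=U-B\xi$ and $\xi'=\xi+d$. By (2.7), $y=Bd+\mathcal L_XE$, so $U=B\xi'+\mathcal L_XE$. Also $\mathcal L_XE\in\mathcal S_1$. Therefore $(\xi,U)\mapsto(\xi',y)$ is a linear bijection from $\mathbb X\times\mathcal S_\nu$ onto $B^{-1}(\mathcal S_\nu)\times\mathbb Y$.

For $U'\in\mathcal S_0$, the bilinear form associated with $\Upsilon$ satisfies

$$\Upsilon(U',\mathcal L_XE)=2\sum_{i\in\alpha,\,j\in\gamma}\tau_jU'_{ij}E_{ij}=\langle\mathcal L_{Y^*}U',E\rangle.$$

Thus $\Upsilon(U)=\Upsilon(B\xi')+\langle\mathcal L_{Y^*}(2B\xi'+\mathcal L_XE),E\rangle$. Substituting this and (4.4) into $\Theta$ yields

$$\Theta(\xi,U)=q(\xi')+c\|y\|^2-Q(y).\tag{4.5}$$

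It follows that $V_0\succ0$ if and only if the SSOSC holds and $c>c^*$. By (4.3), this proves sufficiency.

*Step 3: necessity.* Suppose that all elements of $\partial\nabla\Phi_c(x^*)$ are positive definite. Then $V_1\succ0$ by (4.3), so $c>c^*$ by (4.5). It remains to show that $V_0\in\partial F(x^*)$. If $\beta=\emptyset$, this holds because $V_0=V_1$.

Otherwise, let $y\ne0$ be a matrix supported on the $\beta\beta$ block. Then $\mathcal L_Xy=\mathcal L_{Y^*}y=0$. So $\langle Bd,y\rangle=\|y\|^2$, and (4.4) gives $\langle\Lambda d,y\rangle=Q(y)$. Hence

$$\langle Md,y\rangle=Q(y)-c\|y\|^2<0.$$

The linear map $y\mapsto(Md)_{\beta\beta}$ is therefore invertible, and we can choose $\xi$ with $(M\xi)_{\beta\beta}=-I$.

For small $t>0$, the eigenvalues of $A(x^*+t\xi)$ near zero equal $-t+o(t)$. So $F$ is differentiable at $x^*+t\xi$. By the divided-difference formula, its Jacobian there tends to $V_0$ as $t\downarrow0$. Thus $V_0\in\partial F(x^*)$, so $V_0\succ0$ and the SSOSC holds. □

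### 4.1 Linear Semidefinite Programming

Consider the problem

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\in\mathbb S^n_+\},\tag{4.6}$$

and a nondegenerate KKT point $X^*$ with multiplier $(\mu^*,Y^*)$. Here $H=0$, so $q(\xi)=0$ exactly when $\xi_{\alpha\gamma}=0$. The SOSC therefore reads

$$\mathcal A\xi=0,\quad\xi Y^*=0,\quad\xi_{\beta\beta}\succeq0\quad\Longrightarrow\quad\xi=0.\tag{4.7}$$

The SSOSC is the same implication without the premise $\xi_{\beta\beta}\succeq0$. It is equivalent to dual nondegeneracy [5], which is assumed in [16, Theorem 4.7].

**Theorem 4.6.** *Suppose that every feasible point of (4.6) is nondegenerate, and that (4.7) holds at the KKT point $X^*$. Let $D$ be a compact set containing $X^*$. For all sufficiently large $c$, the function $\Psi_c$ is $C^\infty$ near $D$, its only stationary point in $D$ is $X^*$, and $\nabla^2\Psi_c(X^*)\succ0$.*

*Proof.* By convexity and (4.1), $X^*$ is the only KKT point. The function $\delta^2$ is convex with minimum zero, so it has no infeasible stationary point. Apply Theorems 3.3(b) and 4.3 and Corollary 4.4(b). □

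**Example 4.7.** Let $n=4$, and minimize $X_{44}$ subject to

$$X_{11}=1,\qquad X_{12}=X_{13}=0,\qquad X_{14}=X_{22}+X_{33},\qquad X\succeq0.$$

If $X$ is feasible and $(\mathcal A^*\mu)X=0$, then the first column of this equation, read from the bottom, gives $\mu=0$. So every feasible point is nondegenerate.

The solution is $X^*=\operatorname{diag}(1,0,0,0)$, with $Y^*=\operatorname{diag}(0,0,0,1)$ and $\beta=\{2,3\}$. The equations $\mathcal A\xi=0$ and $\xi Y^*=0$ describe the traceless matrices supported on the $\beta\beta$ block. So (4.7) holds and the SSOSC fails. Theorem 4.6 applies, and $\nabla^2\Psi_c(X^*)=c^{-1}\mathcal I$ for large $c$. By Theorem 4.5, there is no $c>0$ for which all elements of $\partial\nabla\Phi_c(X^*)$ are positive definite.

**Example 4.8.** Let $n=2$ and $\zeta_1=1$, and minimize $X_{22}$ subject to $X_{11}+2X_{12}=1$ and $X\succeq0$. The pair $X^*=\operatorname{diag}(1,0)$, $Y^*=\operatorname{diag}(0,1)$ is primal and dual nondegenerate. For $y=(18,0)\in\mathbb R\times\mathbb S^2$, (2.6) gives

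$$w=\left(10,\begin{pmatrix}2&5\\5&0\end{pmatrix}\right),\qquad d=-\begin{pmatrix}8&5\\5&0\end{pmatrix},\qquad E=\begin{pmatrix}4&5\\5&0\end{pmatrix}.$$

Hence $Q(y)=50$ and $c^*\ge25/162$. So the positive definiteness asserted for every $c>0$ in [16, Theorem 4.7] fails for small $c$. By Theorem 4.5, the correct range is $c>\max\{c^*,0\}$.

## 5 Conclusions

For nonlinear semidefinite programs with $C^4$ data, we constructed an exact penalty function in the original variables. At a nondegenerate KKT point and for large penalty parameters, it has a classical positive definite Hessian exactly when the ordinary second-order sufficient condition holds. For Han's function, positive definiteness of the generalized Hessian is equivalent to the strong condition together with $c>c^*$. We have not studied how to choose the cutoffs in (3.2) for numerical use.
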